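\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Mprop}{\mathcal{M}_{\mathrm{prop}}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.92\linewidth}{#1}}\end{center}}

\title{Proper Learning, Held-Out Blocks, and a Short Proof\\ of the Helly Number Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

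\begin{document}
\maketitle

\begin{abstract}
Bousquet, Hanneke, Moran, and Zhivotovskiy (2020) proved that a VC class with finite dual Helly number has a \emph{proper} PAC learner that avoids the factor $\log\frac1\eps$ in the classical sample complexity bound. Their proof is an induction over a recursive algorithm. Hanneke and Shaeiri (2026) obtained a sharper bound more simply, by combining a leave-one-out estimate for bagging with a martingale argument and a validation stage.

We give a proof that needs only Sauer's lemma, Jensen's inequality, and one union bound. It yields the sharper bound
\[
O\!\left(\frac{dk\log k}{\eps}+\frac1\eps\log\frac1\delta\right),
\]
where $d$ is the VC dimension and $k$ is the projection number, which is at most the dual Helly number. The idea is to cut the sample into a number of blocks that depends only on the class, and to apply bagging to whole blocks. On every realizable sample, some set of blocks then produces a classifier that makes no mistake on a quarter of the blocks, none of which it has seen.

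We also give short proofs of the converse lower bound and of the bound for stable compression schemes that implies the optimality of the Support Vector Machine.
\end{abstract}

\section{Introduction}

A learner is \emph{proper} if its output always belongs to the concept class being learned. The most familiar example is empirical risk minimization (ERM), whose sample complexity can exceed the optimum by a factor $\log\frac1\eps$. Majority votes remove this factor \citep{H16}, but a vote of concepts need not be a concept. \citet{BHMZ20} showed that, under a mild condition on the class, a proper learner can remove the factor exactly when the \emph{dual Helly number} is finite. Their main theorem is the upper bound
\begin{equation}\label{eq:original}
O\!\left(\frac{k_p^2}{\eps}\left(d\log k_p+\log\frac1\delta\right)\right)
\end{equation}
on the proper sample complexity of any class with VC dimension $d$ and \emph{projection number} $k_p$.

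The purpose of this paper is to give an elementary proof of that theorem. The proof takes less than a page and gives the stronger bound of \citet{HS26}, with explicit constants and a deterministic learner. It uses no induction, symmetrization, martingale, or concentration inequality. The only fact it needs about random samples is that a fixed classifier with error above $\eps$ is correct on $m$ fresh examples with probability at most $(1-\eps)^m$. Figure~\ref{fig:table} compares the proofs.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|p{4.6cm}|}
\hline
\multicolumn{3}{|c|}{Upper bounds for proper learning, and what their proofs use}\\
\hline
\citet{BHMZ20} & $O\big(\frac{dk_p^2\log k_p}{\eps}+\frac{k_p^2}{\eps}\log\frac1\delta\big)$ & PAC bound for ERM, Chernoff bounds, induction on sample size\\
\hline
\citet{HS26} & $O\big(\frac{dk_p\log k_p}{\eps}+\frac1\eps\log\frac1\delta\big)$ & Leave-one-out count, forward and reverse martingales, sampling and validation of candidates\\
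\hline
Theorem~\ref{thm:main} below & $O\big(\frac{dk_p\log k_p}{\eps}+\frac1\eps\log\frac1\delta\big)$ & Leave-one-out count, averaging, union bound\\
\hline
\end{tabular}
\caption{Three proofs of \eqref{eq:original}. In each, the VC dimension enters through Sauer's lemma.}
\label{fig:table}
\end{figure}

\paragraph{Notation.}
Let $\CC$ be a class of at least three measurable functions from a space $\X$ to $\{-1,1\}$, and let $d\ge1$ be its VC dimension. Write $[r]=\{1,\dots,r\}$. A classifier $h$ is \emph{correct} on a collection of examples if $h(x)=y$ for every $(x,y)$ in it. The collection is \emph{realizable} if some $h\in\CC$ is correct on it. Given a distribution $\Px$ on $\X$ and a target $f^\star\in\CC$, an \emph{i.i.d.\ sample} consists of independent examples $(X,f^\star(X))$ with $X\sim\Px$, and $\er(h)=\Px(x:h(x)\ne f^\star(x))$. As in the earlier work, the random variables in the analysis are assumed measurable.

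\begin{definition}
For $\eps,\delta\in(0,1)$, let $\Mprop(\eps,\delta)$ be the least $n$ with the following property. Some possibly randomized algorithm, whose output lies in $\CC$ on every input, maps an i.i.d.\ sample of size $n$ to a classifier $\hat h$ with $\Pr(\er(\hat h)>\eps)\le\delta$, for all $\Px$ and all $f^\star\in\CC$.
\end{definition}

The one outside result in our upper bounds is \emph{Sauer's lemma} \citep{VC71,S72}: if $r\ge d$, then $\CC$ induces at most $(er/d)^d$ labelings on any sequence of at most $r$ points.

Every ERM learns from $O(\frac d\eps\log\frac1\eps+\frac1\eps\log\frac1\delta)$ examples \citep{VC74,BEHW89}, and every learner needs $\Omega(\frac d\eps+\frac1\eps\log\frac1\delta)$ examples when $\eps$ and $\delta$ are small \citep{BEHW89,EHKV89}. Building on \citet{S15}, \citet{H16} matched the lower bound with a recursive majority vote. The proof of \eqref{eq:original} by \citet{BHMZ20} adapts this recursion and projects each vote back into $\CC$. Bagging \citep{B96} was later shown to be optimal by \citet{L23}, and the majority of three independent ERMs by \citet{AHLZ24} in expectation and by \citet{RZ26} with high probability. These two learners are improper.

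The simplest earlier proof of \eqref{eq:original} that we know, and the closest to ours, is due to \citet{HS26}. Their \emph{binomial bagging} runs ERM on every subset of the sample. A counting argument shows that the projected vote of these classifiers makes $O(dk_p\log k_p)$ leave-one-out mistakes. Such a bound does not by itself give the optimal dependence on $\delta$ \citep{ACSZ23a}, so three more stages follow. They train on many prefixes of the sample and bound the average error by the martingale theorem of \citet{ACSZ23b}. They draw $O(\log\frac1\delta)$ of the prefix classifiers at random. Finally, they select one of these on an independent sample.

We keep binomial bagging and its leave-one-out count, and dispense with the other three stages. The count was designed for adversarially robust learning, where an example stands for a whole set of points \citep[see also][]{M26}. It therefore applies equally well to a \emph{block} of ordinary examples. Our observation is that, once the number of blocks is fixed, averaging this count over all sets of blocks produces a classifier with no mistakes on a constant fraction of the data that it has not seen. A union bound over sets of blocks then finishes the proof. This last device is the one that \citet{BHMZ20} used for stable compression schemes, and it descends from \citet{LW86}. Here it works without a compression scheme.

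\paragraph{Structure of the paper and main contributions}
\begin{itemize}
\item Section~\ref{sec:helly} recalls the dual Helly number and its two variants.
\item Section~\ref{sec:upper} gives the learner and the main theorem, and deduces a version whose output is consistent with the sample. The proof of the main theorem, in Appendix~\ref{app:upper}, depends on no other result of this paper.
\item Section~\ref{sec:lower} gives the converse, with a disjointness argument in place of the coupon collector analysis.
\item Section~\ref{sec:svm} gives the bound for stable compression schemes, with slightly better constants.
\end{itemize}

\section{The dual Helly number}\label{sec:helly}

The three parameters below are those of \citet{BHMZ20}. The first appeared earlier as the coVC dimension \citep{KLMY19}. Each is set to $\infty$ when no integer meets its definition.

\begin{definition}[The dual Helly number]
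The number $k_w$ is the least $k$ such that a set of examples is realizable whenever all its subsets of size at most $k$ are realizable.
\end{definition}

\begin{definition}[The hollow star number]
A \emph{hollow star} is a finite unrealizable sequence $(x_1,y_1),\dots,(x_s,y_s)$ such that, for each $i$, some concept in $\CC$ misclassifies the $i$th example and no other. The number $k_o$ is the largest size of a hollow star.
\end{definition}

\begin{definition}[The projection number]
The number $k_p$ is the least integer $k\ge2$ with the following property. For every finite nonempty multiset $\CC'$ of concepts there is an $h\in\CC$ such that $h(x)=y$ whenever fewer than $|\CC'|/k$ members of $\CC'$ misclassify $(x,y)$.
\end{definition}

Since $k\ge2$, such a label $y$ is the majority label at $x$. So $h$ follows the majority wherever the minority is smaller than a $1/k$ fraction. When $k_p<\infty$, fix one such $h$ for each $\CC'$, with $k=k_p$, and call it $\Proj(\CC')$. We use the definition in its contrapositive form:
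\begin{equation}\label{eq:proj}
\Proj(\CC')\text{ misclassifies }(x,y)\ \Longrightarrow\ \text{at least a $1/k_p$ fraction of $\CC'$ misclassifies }(x,y).
\end{equation}

Call $\CC$ \emph{closed} if every unrealizable set has a finite unrealizable subset. The following known relations \citep{KLMY19,BHMZ20} serve only to restate the results in terms of $k_w$. They are proved in Appendix~\ref{app:helly}.

\begin{lemma}\label{lem:helly}
Every class has $k_p\le k_w$. Every closed class has $k_w\le k_o$.
\end{lemma}

\section{Upper bounds}\label{sec:upper}

Assume that $d$ and $k_p$ are finite, as otherwise \eqref{eq:original} asserts nothing. Write $k=k_p$ and $\lambda=\lceil\log_2k\rceil\ge1$, and take the number of blocks to be
\[
r=80\,dk\lambda .
\]
Then $er/d=80e\cdot k\cdot\lambda\le2^8\cdot2^\lambda\cdot2^\lambda\le2^{10\lambda}$, and therefore
\begin{equation}\label{eq:r}
(er/d)^d\le2^{r/(8k)}.
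\end{equation}
Fix any deterministic rule $\ERM$ that maps a finite, possibly empty, sequence of examples to a concept in $\CC$, correct on the sequence if it is realizable. For blocks $S_1,\dots,S_r$ and $I\subseteq[r]$, let $S_I$ be the concatenation of the blocks indexed by $I$.

\algbox{$\BB(S)$\\
1. Cut $S$ into consecutive blocks $S_1,\dots,S_r$ of size $b=\lfloor|S|/r\rfloor$, ignoring any remainder\\
2. For each $I\subseteq[r]$, let $h_I=\ERM(S_I)$\\
3. For each $J\subseteq[r]$, let $g_J=\Proj(h_I:I\subseteq J)$, the projection of a multiset of size $2^{|J|}$\\
4. For each $J\subseteq[r]$, let $V_J=\{j\in[r]\setminus J: g_J\text{ is correct on }S_j\}$\\
5. Return $g_J$ for the first $J$, in a fixed order, that maximizes $|V_J|$}

\begin{theorem}\label{thm:main}
For any $\Px$, any $f^\star\in\CC$, and any $\eps,\delta\in(0,1)$, if $S$ is an i.i.d.\ sample of size $n\ge\frac1\eps\left(6r+4\ln\frac1\delta\right)$, then $\er(\BB(S))\le\eps$ with probability at least $1-\delta$. Since $\BB$ is proper,
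\[
\Mprop(\eps,\delta)=O\!\left(\frac{dk_p\log k_p}{\eps}+\frac1\eps\log\frac1\delta\right).
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, has three steps. First, in any set of blocks, at most $r/4$ blocks contain a mistake of the projected vote trained on the others. Second, by averaging, some $J$ has $|V_J|\ge r/4$. Both statements hold for every realizable sample. Third, it is unlikely that any $g_J$ with large error passes so many blocks that it has not seen. No factor $\log\frac1\eps$ arises because Sauer's lemma is applied to one point per block, and the number of blocks does not grow with $n$.

\begin{remark}
The ordinary majority vote satisfies \eqref{eq:proj} with $2$ in place of $k_p$, and the error analysis does not use that $g_J\in\CC$. The same proof thus gives the theorem of \citet{H16}: every VC class is improperly learnable from $\lceil\frac1\eps(960d+4\ln\frac1\delta)\rceil$ examples.
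\end{remark}

The output of $\BB$ may misclassify some training examples. \citet{BHMZ20} also give a proper learner that is correct on the whole sample, at the price of replacing $k_p^2$ by $k_p^3$ in \eqref{eq:original}. One level of their construction, placed on top of $\BB$, recovers this result. Let $\BB(S;T)$ denote $\BB(S)$ with $h_I=\ERM(S_I\cup T)$ in line 2, where $\cup$ denotes concatenation.

\algbox{$\BB_{\ERM}(S)$\\
1. Cut $S$ into $k+1$ consecutive parts $S^1,\dots,S^{k+1}$ whose sizes differ by at most one\\
2. For each $i$, let $f_i=\BB(S^i;T^i)$, where $T^i$ consists of the other $k$ parts\\
3. Return $\Proj(f_1,\dots,f_{k+1})$}

\begin{theorem}\label{thm:consistent}
The proper learner $\BB_{\ERM}$ is correct on every realizable input sample, and its sample complexity is
\[
O\!\left(\frac{dk_p^3\log k_p}{\eps}+\frac{k_p^2}\eps\log\frac1\delta\right).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

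Large hollow stars bring the logarithm back. We use the hard distributions of \citet{BHMZ20}, who drew on \citet{DS14}: one point of the star has no mass, and a proper learner has to find out which. The original analysis uses the coupon collector problem. In Appendix~\ref{app:lower} we instead view all of these distributions as conditionings of a single one, under which the learner's success events are disjoint.

\begin{theorem}\label{thm:lower}
If $\CC$ has a hollow star of size $s\ge3$, then for all $0<\eps\le1/s$ and $\delta\in(0,1)$,
\[
\Mprop(\eps,\delta)\ge\frac1{2\eps}\ln\big((1-\delta)(s-1)\big).
\]
\end{theorem}

When $k_o<\infty$, the choice $s=k_o$ gives the term $\frac1\eps\log k_o$ in the lower bound of \citet{BHMZ20}. When $k_o=\infty$, the choice $\eps=1/s$ gives a bound of order $\frac1\eps\log\frac1\eps$ along a sequence $\eps\to0$. Together with Lemma~\ref{lem:helly} and Theorem~\ref{thm:main}, this proves their characterization.

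\begin{corollary}
Let $\CC$ be closed with $d<\infty$, and fix $\delta\in(0,1)$. Then $\Mprop(\eps,\delta)=O(1/\eps)$ as $\eps\to0$ if and only if $k_w<\infty$.
\end{corollary}

\section{Stable compression schemes and SVM}\label{sec:svm}

The remaining upper bound of \citet{BHMZ20} concerns compression schemes in the sense of \citet{LW86}.

\begin{definition}[Stable compression scheme]
A \emph{compression scheme of size $\ell$} is a pair of maps $(\kappa,\rho)$ such that, for every finite realizable $S$, $\kappa(S)$ is a subsequence of $S$ of length at most $\ell$ and the classifier $\rho(\kappa(S))$ is correct on $S$. It is \emph{stable} if deleting from $S$ an example outside $\kappa(S)$ does not change $\kappa(S)$.
\end{definition}

Their proof of the following bound is already short. Appendix~\ref{app:svm} trims it a little, using the random subsample technique of \citet{CS89}, and replaces their $n-2\ell$ and $\ln4$ by $n$ and $\ln2$.

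\begin{theorem}\label{thm:stable}
Let $(\kappa,\rho)$ be a stable compression scheme of size $\ell$, let $S$ be an i.i.d.\ sample of size $n\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\er(\rho(\kappa(S)))\le\frac2n\left(\ell\ln2+\ln\frac1\delta\right).
\]
\end{theorem}

The Support Vector Machine for halfspaces in $\mathbb{R}^D$ is a stable compression scheme of size $D+1$ \citep{VC74,LL20}. As in \citet{BHMZ20}, it follows that its sample complexity has the optimal order $\frac D\eps+\frac1\eps\log\frac1\delta$.

\section{Remaining gaps and open questions}

We have proved the sample complexity bounds with different learners, and we do not reanalyze the recursive algorithms of \citet{BHMZ20}. The learner $\BB$ needs to know $d$ and $k_p$, but not $\eps$ or $\delta$. It makes $2^r$ calls to each of $\ERM$ and $\Proj$. This number is independent of the sample size but exponential in $dk_p\log k_p$. We do not know an equally short analysis of a learner that makes polynomially many calls.

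The dependence on $k_p$ in Theorem~\ref{thm:main} is the same as in \citet{HS26}. It is nearly linear, whereas the lower bound is logarithmic in $k_o$. The last two steps of our proof use nothing about bagging. To improve the bound, it would therefore suffice to find a proper rule that satisfies the conclusion of the first step with a smaller $r$.

\appendix

\section{Omitted proof of Section~\ref{sec:helly}}\label{app:helly}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Suppose $k_w<\infty$. At a point $x$ where two concepts differ, the set $\{(x,1),(x,-1)\}$ shows that $k_w\ge2$. Given $\CC'$, let $W$ be the set of examples misclassified by fewer than $|\CC'|/k_w$ of its members. A subset of $W$ of size at most $k_w$ rules out fewer than $|\CC'|$ members, so it is realizable. Hence $W$ is realizable, and $k_p\le k_w$.

If $\CC$ is closed, every unrealizable set has a minimal finite unrealizable subset $W$. For each $w\in W$, some concept is correct on $W\setminus\{w\}$, and this concept must misclassify $w$. So $W$ is a hollow star, which gives $|W|\le k_o$ and $k_w\le k_o$.
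\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first two steps, $S$ is an arbitrary fixed realizable sample.

\medskip\noindent\textbf{Step 1: leaving out one block.}
We claim that, for every $K\subseteq[r]$, the set
\[
B_K=\{j\in K:\ g_{K\setminus\{j\}}\text{ is not correct on }S_j\}
\]
has at most $r/4$ elements. This is the count of \citet{HS26}, applied to blocks and shortened by Jensen's inequality.

For each $j\in B_K$, choose an example $(x_j,y_j)$ in $S_j$ that $g_{K\setminus\{j\}}$ misclassifies. For $h\in\CC$, let $M(h)=\{j\in B_K:h(x_j)\ne y_j\}$. By Sauer's lemma and \eqref{eq:r}, there are at most $2^{r/(8k)}$ distinct sets $M(h)$.

Let $I$ be a uniformly random subset of $K$, and let $j\in B_K$. With probability $1/2$ we have $j\notin I$. Given this, $I$ is uniform among the subsets of $K\setminus\{j\}$, so by \eqref{eq:proj} the concept $h_I$ misclassifies $(x_j,y_j)$ with probability at least $1/k$. Summing over $j$ gives $\E|M(h_I)|\ge|B_K|/(2k)$.

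On the other hand, $h_I$ is correct on $S_I$, so $M(h_I)$ is disjoint from $I$. Thus every fixed $M\subseteq B_K$ has $\Pr(M(h_I)=M)\le\Pr(I\cap M=\emptyset)=2^{-|M|}$. By Jensen's inequality, with the sum taken over the distinct sets $M(h)$,
\[
2^{|B_K|/(2k)}\le\E\,2^{|M(h_I)|}=\sum_M2^{|M|}\Pr(M(h_I)=M)\le2^{r/(8k)}.
\]
Hence $|B_K|\le r/4$.

\medskip\noindent\textbf{Step 2: averaging.}
There are $2^r\cdot r/2$ pairs $(J,j)$ with $J\subseteq[r]$ and $j\in[r]\setminus J$. Each such pair has either $j\in V_J$ or $j\in B_{J\cup\{j\}}$. By Step 1, at most $\sum_K|B_K|\le2^r\cdot r/4$ pairs are of the second kind. So $\sum_J|V_J|\ge2^r\cdot r/4$, and the set $J$ chosen by $\BB$ has $|V_J|\ge r/4$.

\medskip\noindent\textbf{Step 3: the union bound.}
Now let $S$ be i.i.d. Fix disjoint sets $J,V\subseteq[r]$ with $|V|\ge r/4$. The classifier $g_J$ is a function of $S_J$, so it is independent of $S_V$, which contains at least $rb/4\ge(n-r)/4$ examples. Therefore
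\[
\Pr\big(\er(g_J)>\eps\text{ and }g_J\text{ is correct on }S_V\big)\le(1-\eps)^{(n-r)/4}.
\]
By Step 2, if $\er(\BB(S))>\eps$ then this event occurs for one of the at most $3^r$ pairs $(J,V)$. The assumption on $n$ gives $\eps(n-r)\ge5r+4\ln\frac1\delta$, and so
\[
\Pr\big(\er(\BB(S))>\eps\big)\le3^re^{-\eps(n-r)/4}\le\big(3e^{-5/4}\big)^r\delta\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Every $h_I$ computed by $\BB(S^i;T^i)$ is correct on $T^i$, so by \eqref{eq:proj} the same is true of $f_i$. Each training example is thus misclassified by at most one of $f_1,\dots,f_{k+1}$. This is less than a $1/k$ fraction, so by \eqref{eq:proj} their projection is correct on $S$.

The preceding proof uses only that $h_I$ lies in $\CC$, is a function of $S_I$, and is correct on $S_I$. It therefore applies to $\BB(S^i;T^i)$ conditionally on $T^i$, which is independent of $S^i$. Suppose each part has at least
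\[
\frac{k+1}{\eps}\left(6r+4\ln\frac{k+1}{\delta}\right)
\]
examples. Then, with probability at least $1-\delta$, every $f_i$ has error at most $\eps/(k+1)$. By \eqref{eq:proj}, the projection errs only where some $f_i$ errs, so its error is at most $\eps$. Rounding up the displayed size and multiplying by $k+1$ gives the stated bound.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(x_1,y_1),\dots,(x_s,y_s)$ be a hollow star, and let $h_i\in\CC$ misclassify only its $i$th example. The points are distinct: if $x_i=x_j$ with $i\ne j$, then $h_i$ shows that $y_i\ne y_j$, and a third $h_l$ could not be correct on both examples. Let $Q$ give mass $\eps$ to each of $x_1,\dots,x_{s-1}$ and the remaining mass, which is at least $\eps$, to $x_s$.

Take a proper learner that achieves $(\eps,\delta)$ with $n$ examples. Draw $n$ independent points from $Q$, label each $x_j$ by $y_j$, and let $\hat h\in\CC$ be the learner's output. For $i<s$, let $A_i$ be the event that $\hat h(x_j)=y_j$ for all $j\ne i$. These events are disjoint, because if two of them occurred then $\hat h$ would realize the star.

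With probability $(1-\eps)^n$, the point $x_i$ is never drawn. Given this, the input is an i.i.d.\ sample with distribution $Q(\,\cdot\mid X\ne x_i)$ and target $h_i$. That distribution gives every $x_j$ with $j\ne i$ mass greater than $\eps$, so error at most $\eps$ implies $A_i$. Hence $\Pr(A_i)\ge(1-\eps)^n(1-\delta)$, and
\[
1\ge(s-1)(1-\delta)(1-\eps)^n\ge(s-1)(1-\delta)e^{-2\eps n},
\]
where the last inequality uses $\eps\le1/2$. Taking logarithms completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}\label{app:svm}

\begin{proof}
Put $\eps=\frac2n(\ell\ln2+\ln\frac1\delta)$, and assume $\eps<1$, as otherwise there is nothing to prove. Form $S'$ by keeping each example of $S$ independently with probability $1/2$. Let $F$ be the event that $\rho(\kappa(S'))$ has error above $\eps$ and is correct on all the discarded examples. Given which positions are kept, the discarded examples are independent of $S'$, so
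\[
\Pr(F)\le\E\,(1-\eps)^{n-|S'|}=(1-\eps/2)^n.
\]
Now fix any $S$ with $\er(\rho(\kappa(S)))>\eps$. With probability at least $2^{-\ell}$, all of $\kappa(S)$ is kept. In that case, deleting the discarded examples one at a time shows that $\kappa(S')=\kappa(S)$, and so $F$ occurs. Therefore
\[
\Pr\big(\er(\rho(\kappa(S)))>\eps\big)\le2^\ell\Pr(F)\le2^\ell e^{-\eps n/2}=\delta.\qedhere
\]
\end{proof}

\end{document}
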